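# Subdiagonal Precoders in Gain-Limited Amplify-and-Forward Relay Channels With Unknown Phase: Optimality and Schedules of Every Period

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gohary and Yanikomeroglu asserted that subdiagonal precoders are rate-optimal for strictly causal full-duplex amplify-and-forward (AF) relaying. We solve their problem in closed form at vanishing source power, and find that the assertion fails at every fixed block length of three or more. We then prove a version of it at all source powers, under two assumptions: only the destination knows the phase of the relay path, and the relay is limited in gain rather than in output power. Under these assumptions, subdiagonal precoders with independent source symbols approach the maximum rate over all block lengths, input covariances and linear precoders. With a peak gain limit, the relay need only switch between silence and full gain. For an explicit family of channels, every integer $m\ge2$ is the optimal switching period on an interval of source powers, and on that interval no strictly causal precoder of block length less than $m$ is optimal. All these intervals lie in one bounded range of powers.

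**Index Terms**—Full-duplex AF relaying, majorization, phase uncertainty, relay scheduling, water-filling.

## I. INTRODUCTION

An AF relay transmits linear combinations of the symbols it has already received. Over $k$ channel uses, it is described by a strictly lower triangular matrix, which must be chosen together with the source covariance. El Gamal, Mohseni and Zahedi [2] solved this nonconvex problem when the source and relay reach the destination in separate bands. When the two signals interfere, the design problem grows with $k$.

Gohary and Yanikomeroglu [1] proposed a large reduction. Their Theorem 1 states that only the first subdiagonal of the precoder is needed, so that the relay stores one symbol. Their Proposition 3 states that, at low source powers, the relay should transmit in alternate slots, a pattern they call interlacing. The proof of that theorem uses the freedom of an orthogonal change of basis twice: once to make the precoder triangular, and again to make its right singular vectors standard. The two requirements cannot in general be met together.

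Other work restricts the design or relaxes the objective. Time-invariant filters are studied in [3], and in [4] without causality. Kosut, Effros and Langberg [5] use rank-1 input covariances and long blocks to bound the minimum energy per bit. These designs rely on known channel coefficients.

Phases known only at the receivers are a standard alternative model [6]. For relays that do not exploit the phase, one-symbol forwarding is known to be good in approximate senses. Together with silence, it comes within two bits of capacity [7]. It also attains the optimal diversity-multiplexing tradeoff of genie-aided slotted AF [8]. Exact optimality of a permutation structure is known for fixed-gain unitary processing in multichannel relays [9]. We know of no earlier exact converse against all linear precoders for the interfering full-duplex channel with unknown phase.

This paper gives such a converse for gain-limited relays (Theorem 1). Averaging over the phase turns one use of a matrix precoder into a long sequence of coupled vector channels. We show that this sequence can be separated into scalar ones without loss. Under a peak gain limit, the maximum rate then reduces to concave power allocation problems indexed by one integer, the switching period (Theorem 2).

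One might expect only silence, interlacing and continuous forwarding to occur. Instead, every period occurs on a single channel, and the shortest optimal block length is unbounded over a bounded range of powers (Theorem 3). Finally, we return to the exact model of [1] and find an optimal low-power precoder for each $k$ (Theorem 4). It is Toeplitz, and every entry below its diagonal is nonzero.

Theorems 1–3 do not cover the output power constraint of [1], which couples the precoder to the input covariance. For that constraint with unknown phase, we prove only first-order optimality of interlacing at low powers.

Section II describes the model. Section III treats the input covariance, and Section IV contains the main results. Sections V and VI give examples and conclusions. The longer proofs are in the appendixes.

*Notation:* Logarithms are natural. The conjugate transpose is $(\cdot)^*$, the Frobenius norm is $\|\cdot\|_F$, and $z^+=\max\{z,0\}$. The singular values of the precoder are $\sigma_1\ge\dots\ge\sigma_k$.

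## II. SYSTEM MODEL AND DESIGN PROBLEM

The source sends $X\sim\mathcal{CN}(0,\Sigma)$ in $\mathbb C^k$, and the relay observes $aX+Z'$, where $a>0$. We absorb the relay-destination gain $b$ into the precoder $D$ of [1] by writing $G=bD$. The destination receives

$$Y=X+e^{j\theta}G(aX+Z')+Z,$$

where $Z$ and $Z'$ are independent $\mathcal{CN}(0,I_k)$ noises. Only the destination knows $\theta$. The mutual information is

$$C_\theta(\Sigma,G)=\log\det(I_k+H_\theta\Sigma H_\theta^*),\qquad H_\theta=(I_k+GG^*)^{-1/2}(I_k+ae^{j\theta}G). \tag{1}$$

Let $\bar C(\Sigma,G)$ be its average over a uniform $\theta$.

The constraints are

$$\operatorname{Tr}(\Sigma)\le kP,\qquad \sum_{r=1}^k c(\sigma_r^2)\le kq, \tag{2}$$

where $P>0$, $0\le q<\infty$, and $c:[0,\infty)\to[0,\infty]$ is any function with $c(0)=0$. We call the second one a *gain constraint*. Examples are an average gain limit, a rank limit, and a *peak gain limit* $\sigma_1^2\le\rho$.

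Let $R^{(k)}(P)$ be the supremum of $\bar C/k$ over $\Sigma\succeq0$ and strictly lower triangular $G$ satisfying (2). The design problem is to find

$$R(P)=\sup_k R^{(k)}(P).$$

A *chain* of length $n$ is a pair $(\Sigma,G)$ in which $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$ and the only nonzero entries of $G$ are $G_{i+1,i}=\sqrt{\rho_i}$. We call $s_i$ its powers and $\rho_i$ its gains. Chains are concatenated by placing a zero gain between them, and their rates then add.

Conjugation by $\operatorname{diag}(e^{j\theta},\dots,e^{jn\theta})$ fixes the covariance of a chain and maps $G$ to $e^{j\theta}G$. Hence the rate of a chain does not depend on $\theta$. It follows that Theorems 1–3 also hold if $\bar C$ is replaced by the worst-case rate $\min_\theta C_\theta$.

## III. OPTIMIZING THE TRANSMIT COVARIANCE AT A GIVEN WATER LEVEL

We charge $1/x$ per unit of source energy, where $x>0$ is the water level. Define

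$$\varphi(z)=\begin{cases}\log z-1+1/z,&z\ge1,\\0,&z<1.\end{cases}$$

For a scalar channel with power gain $g$,

$$\max_{s\ge0}\{\log(1+sg)-s/x\}=\varphi(xg), \tag{3}$$

with unique maximizer $s=(x-1/g)^+$. The function $\varphi$ is continuously differentiable. It is convex on $(-\infty,2]$ and strictly concave on $[2,\infty)$.

### A. Power Allocation in a Chain

For a chain of length $n$, put $N_1=1$ and

$$u_i=\frac1{N_i},\qquad e_i=\frac{s_i}{1+s_iu_i},\qquad N_{i+1}=1+\rho_i(1+a^2e_i). \tag{4}$$

Here $N_i+s_i$ is the variance of output $i$ given the earlier outputs, and $e_i$ is the variance of input $i$ given the first $i$ outputs. The rate is therefore

$$C=\sum_{i=1}^n\log(N_i+s_i)-\sum_{i=1}^{n-1}\log(1+\rho_i). \tag{5}$$

We call $F=C-\sum_i s_i/x$ the *net rate*.

Starting from $v_n=\beta_n=0$, define backward

$$\begin{aligned}
t_i&=\frac{s_i}{1+s_iv_i},&\gamma_i&=\beta_i+\log(1+s_iv_i)-\frac{s_i}{x},\\
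v_i&=\frac{a^2\rho_i}{1+\rho_i+t_{i+1}},&\beta_i&=\gamma_{i+1}+\log\frac{1+\rho_i+t_{i+1}}{1+\rho_i}.
\end{aligned} \tag{6}$$

The quantities $u_i$ and $v_i$ are the effective direct and relayed gains of symbol $i$.

*Lemma 1:* For every $i$,

$$F=\alpha_i+\log\big(1+s_i(u_i+v_i)\big)-s_i/x+\beta_i. \tag{7}$$

Here $\alpha_i$ and $u_i$ depend only on the *head* $(s_l,\rho_l)_{l<i}$, while $\beta_i$ and $v_i$ depend only on the *tail* $(\rho_i,s_{i+1},\dots,\rho_{n-1},s_n)$. Moreover, $\alpha_1=0$ and $F=\log(1+t_1)+\gamma_1$.

*Proof:* Equations (4) and (6) give

$$N_{i+1}+t_{i+1}=(1+\rho_i+t_{i+1})(1+e_iv_i),$$

$$(N_i+s_i)(1+e_iv_i)=N_i\big(1+s_i(u_i+v_i)\big)=(N_i+t_i)(1+s_iv_i).$$

By backward induction, the terms of $F$ with index at least $i$ sum to

$$\log(N_i+t_i)+\gamma_i. \tag{8}$$

Take $\alpha_i$ to be $\log N_i$ plus the terms with index less than $i$. ■

### B. Aligning the Direct and Relayed Gains

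For a matrix precoder, the two effective gains are matrices that need not commute. The next lemma shows that, once the covariance is optimized, nothing is lost by making them commute.

*Lemma 2:* Let $U,V\succeq0$ be $k\times k$ matrices with eigenvalues $\{u_r\}$ and $\{v_r\}$. For every $\Sigma\succeq0$,

$$\log\det\big(I_k+\Sigma(U+V)\big)-\frac{\operatorname{Tr}(\Sigma)}x\le\max_\pi\sum_{r=1}^k\varphi\big(x(u_{\pi(r)}+v_r)\big),$$

where $\pi$ ranges over permutations.

*Proof:* See Appendix A. ■

This is a water-filling counterpart of Fiedler's bound on the determinant of a sum [10]. Since $\varphi$ is neither convex nor concave, the usual majorization argument does not apply.

## IV. OPTIMIZING THE RELAY PRECODER

### A. Reduction to Subdiagonal Precoders

*Proposition 1:* Let $\Sigma\succeq0$, let $G$ be any complex $k\times k$ matrix, and let $x>0$ and $n\ge2$. There are $k$ chains of length $n$, with net rates $F_1,\dots,F_k$, that have the following properties.

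1) For each $i<n$, their $i$th gains are $\sigma_1^2,\dots,\sigma_k^2$ in some order.

2) They satisfy

$$\sum_{l=0}^{n-1}C_{2\pi l/n}(\Sigma,G)-\frac{n\operatorname{Tr}(\Sigma)}x\le\sum_{r=1}^kF_r+\log\det(I_k+a^2\Sigma). \tag{9}$$

*Proof:* See Appendix B. ■

The construction preserves the singular values, so it respects every gain constraint.

*Theorem 1:* With unknown phase and any gain constraint (2), $R(P)$ is the supremum of the per-symbol rates of chains, of all lengths, that satisfy (2). Allowing noncausal precoders does not increase $R(P)$.

*Proof:* Let $R_{\rm ch}(P)$ be the supremum over chains. It is nondecreasing and satisfies

$$\log(1+P)\le R_{\rm ch}(P)\le\log\big(1+(1+a^2)P\big).$$

Concatenation shows that it is midpoint concave, and hence concave. Being unbounded, it has a positive supergradient $1/x$ at $P$. Thus every chain that satisfies the gain constraint has net rate at most $R_{\rm ch}(P)-P/x$ per symbol.

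Let $(\Sigma,G)$ satisfy (2), with $G$ not necessarily triangular. Concatenate the chains of Proposition 1. The result has length $nk$ and gain cost at most $(n-1)kq$, so

$$\sum_rF_r\le nk\big(R_{\rm ch}(P)-P/x\big).$$

Divide (9) by $nk$ and let $n\to\infty$. Since $C_\theta$ is continuous in $\theta$, we obtain $\bar C/k\le R_{\rm ch}(P)$. The reverse inequality $R\ge R_{\rm ch}$ holds by definition. ■

*Remark 1:* Suppose the relay must meet an output power budget $Q$ for *every* covariance with $\operatorname{Tr}(\Sigma)\le kP$. This requirement is

$$k^{-1}\|G\|_F^2+a^2P\sigma_1^2\le Q.$$

It is a union of combined peak and average gain limits, so Theorem 1 applies to it.

### B. The Maximum Rate Under a Peak Gain Limit

For the rest of this subsection and the next, the constraint is $\sigma_1^2\le\rho$. An *$m$-run* is a chain of length $m$ whose gains all equal $\rho$. A relay that repeats an $m$-run is silent once every $m$ slots. Thus $m=1$ is silence, $m=2$ is interlacing, and $m\to\infty$ is continuous forwarding.

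Let $V_m(x)$ be the largest net rate of an $m$-run. By (1), computing it is a concave maximization over $m$ powers.

*Theorem 2:* With unknown phase and peak gain limit $\rho$,

$$R(P)=\min_{x>0}\left\{\frac Px+\sup_{m\ge1}\frac{V_m(x)}m\right\}. \tag{10}$$

*Proof:* By (8) at index $i+1$, the net rate of a chain depends on $\rho_i$ only through the term

$$\log\left(1+\frac{t_{i+1}+a^2e_i\rho_i}{1+\rho_i}\right).$$

Neither $t_{i+1}$ nor $e_i$ depends on $\rho_i$, so this term is monotone in $\rho_i$. The gains in $(0,\rho)$ can therefore be moved, one at a time, to $0$ or $\rho$ without reducing $F$. The chain then splits into runs. Hence the supremum of the net rate per symbol is $\sup_mV_m(x)/m$. Theorem 1 and the supergradient in its proof give (10). ■

### C. Occurrence of Every Period

We first show that lengthening a run has strictly diminishing returns.

*Proposition 2:* Suppose that

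$$x\le1+\rho,\qquad a^2\rho x\ge2(1+\rho+x). \tag{11}$$

Then $V_{m-1}(x)+V_{m+1}(x)<2V_m(x)$ for all $m\ge3$.

*Proof:* See Appendix C. ■

The proof exchanges the tails of two optimal runs. It adapts the crossing argument used for ground states of one-dimensional lattice models [11]. Infinite sequences of periodic ground states are also familiar in that literature [12].

*Theorem 3:* Let the phase be unknown and the peak gain limit be $\rho$. Suppose that either $(a,\rho)=(5/4,100)$, or $1<a\le\sqrt2$ and $\rho$ is sufficiently large, depending on $a$. For every $m\ge2$, there is an interval $\mathcal P_m\subset(0,8)$ of positive length such that, for $P\in\mathcal P_m$:

1) An $m$-run attains $R(P)$ exactly.

2) The per-symbol rates of all $l$-runs with $l\ne m$ and power at most $P$ are bounded away from $R(P)$.

3) $R^{(k)}(P)<R(P)$ for every $k<m$.

*Proof:* See Appendix D. ■

Statement 3 covers all strictly lower triangular precoders and all input covariances. The shortest optimal block length on $\mathcal P_m$ is therefore exactly $m$. The theorem concerns exact optimality; it does not assert that the gaps between neighboring periods are large.

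### D. A Power-Limited Relay at Low Powers

Now replace the gain constraint by the output power constraint of [1],

$$\operatorname{Tr}\big(G(I_k+a^2\Sigma)G^*\big)\le kQ. \tag{12}$$

Let $R_{\rm pow}(P,Q)$ be the resulting maximum rate with unknown phase. Let $R_{\rm int}(P,Q)$ be the corresponding supremum over chains with no two consecutive nonzero gains.

*Proposition 3:* We have $R_{\rm pow}(P,Q)\le2R_{\rm int}(P/2,Q/2)$. Consequently, $R_{\rm pow}/R_{\rm int}\to1$ as $P\to0$ with $Q/P$ fixed.

*Proof:* The average of $H_\theta^*H_\theta$ is

$$(I_k+GG^*)^{-1}+a^2G^*G(I_k+G^*G)^{-1},$$

and its first term is at most $I_k$. Let $s_r$ be the diagonal entries of $\Sigma$ in an eigenbasis of $G^*G$. The inequalities of Jensen and Hadamard give

$$\bar C\le\sum_r\log\left(1+s_r\Big(1+\frac{a^2\sigma_r^2}{1+\sigma_r^2}\Big)\right),$$

which is the frequency-division expression of [2].

Term $r$ is the rate of a chain with powers $(s_r,0)$ and gain $\sigma_r^2$. Together these chains occupy $2k$ slots and use the same source and relay energies as $(\Sigma,G)$. This proves the inequality. Along a ray, $R_{\rm int}$ is concave with a finite positive slope at the origin, which gives the limit. ■

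### E. The Low-Power Optimum When the Phase Is Known

We now take the exact model of [1], with unit noise variance. Signals and matrices are real, $\theta=0$, and the block rate is $C_0/2$. The constraints are

$$\operatorname{Tr}(\Sigma)\le c_1,\qquad\operatorname{Tr}\big(G(I_k+a^2\Sigma)G^T\big)\le b^2c_2.$$

Let $\mathcal C_k$ be the maximum block rate. For $1<\tau<1+a^2$, put

$$\kappa=\frac{\tau-a^2}a,\qquad\delta=\frac{\sqrt{\tau(1+a^2-\tau)}}a,\qquad
\mathcal E_k(\tau)=\frac{\delta^2+(k-1)\delta^{-2/(k-1)}-k}{\kappa^2}.$$

Here and in (13), values at $\kappa=0$ are defined by continuity.

*Theorem 4:* Fix $k\ge2$ and $a,b,c_2>0$ in the real model with known phase. Then

$$\lim_{c_1\to0}\frac{\mathcal C_k}{c_1}=\frac{\tau_k}2,$$

where $\tau_k$ is the unique solution of $\mathcal E_k(\tau)=b^2c_2$. This slope is attained by a rank-1 covariance and the precoder $(1+a^2c_1)^{-1/2}G$, where

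$$G_{il}=d\,w^{i-l-1}\quad(i>l),\qquad w=\delta^{1/(k-1)},\qquad d=\frac{1-w^2}{\kappa w}, \tag{13}$$

evaluated at $\tau=\tau_k$. The sequence $\tau_k$ is strictly increasing. For $k\ge3$, the best slope of subdiagonal precoders of length $k$ is strictly less than $\tau_k/2$.

*Proof:* See Appendix E. ■

Hence Theorem 1 of [1] fails at every fixed $k\ge3$ when $c_1$ is small, and so does its Proposition 3. The precoder (13) still needs only one memory register, but the register is updated recursively. Geometric Toeplitz matrices also arise in linear feedback coding; see, e.g., [13].

## V. NUMERICAL EXAMPLES

*Example 1:* Let $a=5/4$ and $\rho=100$. Appendix D requires the three inequalities (17)–(19). With $x_1=4/3$ and $x_2=3$, they read, after rounding,

$$208.3\ge204.7,\qquad0.517>0.424,\qquad\min\{0.582,\,0.750\}>0.510.$$

On this channel, every period $m\ge2$ is therefore optimal on an interval of source powers below $3$.

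*Example 2:* In the model of [1], let $a=b=1$, $k=3$ and $c_2=13/12$. Theorem 4 gives $\tau_3=9/5$ and

$$G=\begin{bmatrix}0&0&0\\ \sqrt{5/12}&0&0\\ 1/2&\sqrt{5/12}&0\end{bmatrix}.$$

For a subdiagonal precoder with gains $\rho_1,\rho_2$, the largest eigenvalue of $H_0H_0^T$ is

$$1+\sqrt{1-\frac1{(1+\rho_1)(1+\rho_2)}}.$$

Subject to $\rho_1+\rho_2\le13/12$, this is at most $1+\sqrt{793}/37<1.762$.

## VI. CONCLUSION

For a gain-limited relay with unknown phase, one symbol of memory and independent source symbols suffice to approach the best linear relaying rate. The optimal schedule can nevertheless have any period. With known phase, subdiagonal precoders are strictly suboptimal at low source powers for each fixed block length of at least three. Whether Theorem 1 holds at all powers under the coupled constraint (12) remains open.

## APPENDIX A
## PROOF OF LEMMA 2

Put $H=U+V$. Hadamard's inequality in an eigenbasis of $H$, followed by (3), bounds the left-hand side by $\operatorname{Tr}\varphi(xH)$. After rescaling, it suffices to prove

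$$\operatorname{Tr}\varphi(U+V)\le\max_\pi\sum_r\varphi(u_{\pi(r)}+v_r).$$

We use induction on $k$, the case $k=1$ being trivial. By compactness, we may assume that $U$ and $V$ maximize the left-hand side among Hermitian matrices with their spectra.

If they have a common invariant subspace other than $0$ and $\mathbb C^k$, apply the induction hypothesis to it and to its orthogonal complement. Otherwise, every Hermitian matrix that commutes with both is a multiple of $I_k$.

Under separate unitary conjugations of $U$ and $V$, the first-order variations of $H$ are

$$(KU-UK)+(K'V-VK'), \tag{14}$$

with $K,K'$ skew-Hermitian. A Hermitian matrix is orthogonal to all of these exactly when it commutes with both $U$ and $V$. This has two consequences.

First, the gradient $\varphi'(H)$ equals $\mu I_k$ for some $\mu\ge0$.

Second, the variations (14) fill the space of traceless Hermitian matrices. By the submersion theorem, every Hermitian matrix that is close to $H$ and has the same trace is a sum of conjugates of $U$ and $V$.

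If $\mu=0$, all eigenvalues of $H$ are at most one. Then $\operatorname{Tr}\varphi(H)=0$ and the claim holds.

If $\mu>0$, every eigenvalue exceeds one and solves $\mu z^2-z+1=0$. The matrix $H$ is not scalar, since otherwise $U$ and $V$ would share an eigenvector. Hence both roots $z_1<z_2$ occur, and

$$z_1+z_2=z_1z_2=1/\mu.$$

Replace one copy of each by $z_1+\epsilon$ and $z_2-\epsilon$. For small $\epsilon>0$, the second consequence shows that this is feasible. The new product $p$ differs from $1/\mu$, and the two eigenvalues now contribute

$$\log p+\frac1{\mu p}-2.$$

This expression has its strict minimum at $p=1/\mu$. The objective has therefore increased, a contradiction. ■

## APPENDIX B
## PROOF OF PROPOSITION 1

*1) Replacing the phase by a shift:* Let $X_1,\dots,X_n$ be independent $\mathcal{CN}(0,\Sigma)$ vectors, and consider

$$Y_i=X_i+G(aX_{i-1}+Z'_{i-1})+Z_i,$$

with indices modulo $n$ and independent noises. A discrete Fourier transform in $i$ gives $n$ independent channels of the form (1), with phases $2\pi l/n$. The mutual information of this cyclic channel is thus $\sum_lC_{2\pi l/n}$.

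Delete the relay term from $Y_1$, and call the result the open channel. The cyclic outputs are functions of the open outputs and of $aX_n+Z'_n$. The noise $Z'_n$ does not enter the open outputs, so revealing $aX_n+Z'_n$ adds at most $\log\det(I_k+a^2\Sigma)$ to the mutual information.

As in (4), the conditional covariances in the open channel satisfy $\mathsf N_1=I_k$ and

$$E_i=(I_k+\Sigma\mathsf N_i^{-1})^{-1}\Sigma,\qquad\mathsf N_{i+1}=I_k+G(I_k+a^2E_i)G^*.$$

Define

$$\Phi_i=\sum_{l=i}^n\Big(\log\det(\mathsf N_l+\Sigma)-\frac{\operatorname{Tr}(\Sigma)}x\Big)-(n-i)\log\det(I_k+GG^*).$$

The net rate of the open channel is $\Phi_1$. It remains to construct chains with $\Phi_1\le\sum_rF_r$.

We build them backward. At stage $i$, we will have chosen $(s_i,\rho_i,\dots,s_n)$ for each chain $r$, with quantities $t_{i,r},\gamma_{i,r}$ given by (6), so that

$$\Phi_i\le\sum_r\big(\log(\nu_{i,r}+t_{i,r})+\gamma_{i,r}\big), \tag{15}$$

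where $\nu_{i,r}$ are the eigenvalues of $\mathsf N_i$ in some order. At $i=1$, this is the desired bound by Lemma 1.

*2) Choosing the gains:* Assume (15) at $i+1$. Let $e_1\ge\dots\ge e_k$ be the eigenvalues of $E_i$, and let $z_1\ge\dots\ge z_k$ be those of $\mathsf N_{i+1}-I_k$. Horn's inequality for the singular values of a product [14, Ch. 9], applied to $G(I_k+a^2E_i)^{1/2}$, gives

$$\prod_{r\le l}z_r\le\prod_{r\le l}\sigma_r^2(1+a^2e_r),\qquad l=1,\dots,k.$$

The function

$$y\longmapsto\max_\pi\sum_r\log(1+t_{i+1,\pi(r)}+e^{y_r})$$

is symmetric, convex and increasing. It is therefore nondecreasing under weak majorization [14, Ch. 3]. After relabeling the chains, we obtain

$$\Phi_{i+1}\le\sum_r\Big(\log\big(1+t_{i+1,r}+\sigma_r^2(1+a^2e_r)\big)+\gamma_{i+1,r}\Big).$$

For singular $G$, the majorization step follows by continuity.

Give chain $r$ the gain $\sigma_r^2$ at position $i$, and compute $v_{i,r},\beta_{i,r}$ from (6). Let $V$ have the same eigenvectors as $E_i$, with $v_{i,r}$ paired with $e_r$. The last inequality becomes

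$$\Phi_{i+1}-\log\det(I_k+GG^*)\le\log\det(I_k+E_iV)+\sum_r\beta_{i,r}.$$

*3) Choosing the powers:* Since

$$(I_k+\Sigma\mathsf N_i^{-1})(I_k+E_iV)=I_k+\Sigma(\mathsf N_i^{-1}+V),$$

it follows that

$$\Phi_i\le\log\det\mathsf N_i+\log\det\big(I_k+\Sigma(\mathsf N_i^{-1}+V)\big)-\frac{\operatorname{Tr}(\Sigma)}x+\sum_r\beta_{i,r}.$$

This also holds at $i=n$, with $V=0$ and $\beta_{n,r}=0$, which starts the induction.

By Lemma 2, for some ordering of the $\nu_{i,r}$,

$$\Phi_i\le\sum_r\Big(\log\nu_{i,r}+\varphi\big(x(\nu_{i,r}^{-1}+v_{i,r})\big)+\beta_{i,r}\Big).$$

Give chain $r$ the power that attains (3) with $g=\nu_{i,r}^{-1}+v_{i,r}$. By (6), summand $r$ then equals $\log(\nu_{i,r}+t_{i,r})+\gamma_{i,r}$. This is (15). ■

## APPENDIX C
## PROOF OF PROPOSITION 2

Consider a run of length $n\ge2$ that attains $V_n(x)$. By (3) and (7),

$$s_i=\big(x-1/(u_i+v_i)\big)^+.$$

Since $v_n=0$ and $u_n\le1/(1+\rho)\le1/x$, we have $s_n=t_n=0$. Since $t_{i+1}\le s_{i+1}\le x$, condition (11) gives

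$$v_i\ge\frac{a^2\rho}{1+\rho+x}\ge\frac2x,\qquad i<n. \tag{16}$$

Thus $s_i,t_i>0$ for $i<n$, and

$$\frac1{e_i}=u_i+\frac{u_i+v_i}{x(u_i+v_i)-1}.$$

The derivative of $g/(xg-1)$ lies in $(-1,0)$ when $xg>2$. On the region $u_i>0$, $v_i\ge2/x$, the right-hand side is therefore strictly increasing in $u_i$ and decreasing in $v_i$. By (4), so is $u_{i+1}$.

Now take optimal runs of lengths $m-1$ and $m+1$, and mark the quantities of the longer one with primes. Compare position $i$ of the shorter run with position $i+1$ of the longer one, for $1\le i\le m-2$.

At the first position, $u_1=1>u'_2$. At the last, $v_{m-2}>v'_{m-1}$, because $t_{m-1}=0<t'_m$. Let $i$ be the first position at which $v_i>v'_{i+1}$. The monotonicity above carries the strict inequality between the direct gains up to that position. Hence

$$u:=u_i>u':=u'_{i+1},\qquad v:=v_i>v':=v'_{i+1}.$$

Exchange the two tails at these positions, and reoptimize the power at each junction. The new runs have lengths $(i-1)+1+(m-i)=m$ and $i+1+(m-1-i)=m$. By (7), the sum of the net rates changes by

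$$\varphi(x(u+v'))+\varphi(x(u'+v))-\varphi(x(u+v))-\varphi(x(u'+v')).$$

The first two arguments have the same sum as the last two and lie strictly between them. All four exceed $2$. Strict concavity makes the change positive, so $2V_m>V_{m-1}+V_{m+1}$. ■

## APPENDIX D
## PROOF OF THEOREM 3

*1) Sufficient conditions:* Put $A=a^2\rho/(1+\rho)$. We use only that $A>1$ and that there are $1<x_1<x_2\le\min\{8,1+\rho\}$ with

$$a^2\rho x_1\ge2(1+\rho+x_1), \tag{17}$$

$$\varphi(x_1(1+A))>2\varphi\Big(x_1\Big(A+\frac1{1+\rho}\Big)\Big), \tag{18}$$

$$\min\Big\{\tfrac12\varphi(x_2(1+A)),\ \varphi(x_2A)\Big\}>\eta:=\log\Big(1+\frac{1+\rho+x_2}{a^2\rho}\Big). \tag{19}$$

Example 1 verifies these for $(a,\rho)=(5/4,100)$.

For $1<a\le\sqrt2$, take $x_1=2.05/a^2$ and $x_2=8$, and let $\rho\to\infty$, so that $A\to a^2$. Then (17) eventually holds. So does (18), because

$$\varphi(3.075)>0.44>2\varphi(2.05).$$

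In (19), the limit of the left-hand side is at least $\min\{\varphi(16)/2,\varphi(8)\}>0.9$, while that of $\eta$ is below $\log2$.

By (17), condition (11) holds throughout $[x_1,x_2]$.

*2) Bounds on $V_m$:* For an $m$-run, $N_{i+1}/(1+\rho)=1+Ae_i$. Hence (5) becomes

$$C=\sum_{i<m}\log\big(1+s_i(u_i+A)\big)+\log(1+s_mu_m).$$

Here $u_1=1$, and $0<u_i\le1/(1+\rho)$ for $i\ge2$. For $m\ge2$ and $x\le1+\rho$, (3) gives

$$(m-2)\varphi(xA)\le V_m(x)-\varphi(x(1+A))\le(m-2)\varphi\Big(x\Big(A+\frac1{1+\rho}\Big)\Big). \tag{20}$$

*3) Every length is selected:* Define

$$\Delta_m(x)=(m+1)V_m(x)-mV_{m+1}(x).$$

It has the sign of $V_m/m-V_{m+1}/(m+1)$. It is continuous, because each $V_m$ is a finite convex function of $1/x$. On $[x_1,x_2]$, Proposition 2 gives

$$\Delta_m-\Delta_{m-1}=m(2V_m-V_{m-1}-V_{m+1})>0,\qquad m\ge3. \tag{21}$$

By (18) and (20), $\Delta_2(x_1)>0$. Hence $\Delta_m(x_1)>0$ for all $m\ge2$.

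We next show that $\Delta_m(x_2)<0$ for all $m\ge2$. Take an optimal $m$-run at $x_2$. Its last power is zero, so (7) gives $\alpha_m=V_m$. Replace its last position by a second copy of the whole run. By (7) and (16),

$$V_{2m-1}\ge2V_m-\log\frac{1+s_1(1+v_1)}{1+s_1(u_m+v_1)}\ge2V_m-\log\Big(1+\frac1{v_1}\Big)\ge2V_m-\eta.$$

If $\Delta_m(x_2)\ge0$, then (21) gives $V_{2m-1}/(2m-1)\le V_m/m$. Together these inequalities imply $V_m\le m\eta$. But (19) and (20) give $V_m>m\eta$, a contradiction.

For $m\ge3$, consider the smallest zero of $\Delta_m$ in $(x_1,x_2)$. By (21) and continuity,

$$\Delta_{m-1}<0<\Delta_m$$

on an open interval $\mathcal X_m$ immediately to its left. For $m=2$, take an open interval $\mathcal X_2\subset(x_1,x_2)$ on which $\Delta_2>0$.

For $x\in\mathcal X_m$, the sequence $V_l/l$, $l\ge2$, increases strictly up to $l=m$ and decreases strictly afterward. Also, by (20),

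$$V_1=\varphi(x)<\varphi(xA)\le\sup_{l\ge2}V_l/l.$$

Therefore

$$\sup_{l\ne m}\frac{V_l(x)}l<\frac{V_m(x)}m,\qquad x\in\mathcal X_m. \tag{22}$$

*4) From water levels to powers:* Let $r_m(P)$ be the largest per-symbol rate of an $m$-run with power at most $P$. It is concave, and

$$V_m(x)/m=\max_{P\ge0}\{r_m(P)-P/x\}.$$

Let $\mathcal P_m$ be the set of maximizers as $x$ ranges over $\mathcal X_m$. By concavity, it is an interval. Each of its points is the average power of a run attaining $V_m(x)$, and so lies in $(0,x_2)$.

This interval is not a single point. Otherwise, one run would attain $V_m(x)$ for all $x\in\mathcal X_m$, whereas the relation $s_1=x-1/(1+v_1)$ determines $x$ from the run.

For $P\in\mathcal P_m$ and a corresponding $x$, (10) and (22) give

$$r_m(P)\le R(P)\le P/x+V_m(x)/m=r_m(P).$$

This proves Statement 1. Statement 2 follows from (22) and $r_l(P)\le P/x+V_l(x)/l$.

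*5) Shorter blocks:* By (22), there is an $\epsilon>0$ such that

$$\frac{V_l+\epsilon}l\le W:=\frac{V_m+\epsilon}m\qquad\text{for all }l\ge1.$$

Consider a chain of length $n$ with gains at most $\rho$, of which $z$ are zero. The rounding in the proof of Theorem 2 splits it into more than $z$ runs without reducing its net rate. That net rate is therefore at most $nW-\epsilon z$.

A strictly lower triangular $G$ has a zero singular value. The chains of Proposition 1 thus contain at least $n-1$ zero gains in total, so

$$\sum_rF_r\le nkW-\epsilon(n-1).$$

Dividing (9) by $nk$ and letting $n\to\infty$ yields

$$R^{(k)}(P)\le\frac Px+W-\frac\epsilon k=R(P)-\epsilon\Big(\frac1k-\frac1m\Big).$$

This proves Statement 3. ■

## APPENDIX E
## PROOF OF THEOREM 4

*1) Reduction to an eigenvalue problem:* Let

$$\tau(G)=\lambda_{\max}(H_0H_0^T)=\max_{y\ne0}\frac{\|y+aG^Ty\|^2}{\|y\|^2+\|G^Ty\|^2}.$$

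Every feasible pair satisfies $\|G\|_F^2\le b^2c_2$ and $C_0\le c_1\tau(G)$.

Conversely, if $\|G\|_F^2\le b^2c_2$, then $(1+a^2c_1)^{-1/2}G$ is feasible with every admissible $\Sigma$. Placing all the source power on the best eigenvector gives $C_0/c_1\to\tau(G)$.

The optimal slope is thus half the maximum of $\tau(G)$ over $\|G\|_F^2\le b^2c_2$. The same holds within the subdiagonal class. Both maxima are attained, by compactness.

*2) A lower bound on $\|G\|_F$:* Fix $\tau\in(1,1+a^2)$, and put

$$S=G+G^T-\kappa GG^T.$$

Expanding the quotient above shows that $\tau(G)\ge\tau$ if and only if $\lambda_{\max}(S)\ge(\tau-1)/a$. Suppose that this holds.

If $\kappa\ne0$, let $B=I_k-\kappa G$. Strict triangularity gives

$$BB^T=I_k-\kappa S,\qquad\det(BB^T)=1,\qquad\operatorname{Tr}(BB^T)=k+\kappa^2\|G\|_F^2.$$

Note that $\delta^2=1-\kappa(\tau-1)/a$. Hence $BB^T$ has an eigenvalue $z\le\delta^2<1$ if $\kappa>0$, and an eigenvalue $z\ge\delta^2>1$ if $\kappa<0$. The arithmetic-geometric mean inequality for the remaining eigenvalues gives

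$$\operatorname{Tr}(BB^T)\ge z+(k-1)z^{-1/(k-1)}.$$

The right-hand side decreases on $(0,1]$ and increases on $[1,\infty)$. Therefore

$$\|G\|_F^2\ge\mathcal E_k(\tau). \tag{23}$$

If $\kappa=0$, then $S$ is traceless and $\operatorname{Tr}(S^2)=2\|G\|_F^2$. The Cauchy–Schwarz inequality for its $k-1$ smallest eigenvalues gives (23), with

$$\mathcal E_k(\tau)=\frac{k(\tau-1)^2}{2a^2(k-1)},$$

which is the limiting value of the general formula.

In both cases, equality in (23) forces $k-1$ eigenvalues of $S$ to coincide.

*3) Attaining the bound:* Let $J$ have ones on its first subdiagonal and zeros elsewhere. The matrix (13) is $G=dJ(I_k-wJ)^{-1}$. For $\kappa\ne0$,

$$wB=(I_k-wJ)^{-1}(wI_k-J).$$

Moreover, the matrix

$$(I_k-wJ)(I_k-wJ)^T-(wI_k-J)(wI_k-J)^T=(1-w^2)(I_k-JJ^T)$$

has rank one. Thus $BB^T$ has the eigenvalue $w^{-2}$ with multiplicity $k-1$. Its determinant is one, so the last eigenvalue is $w^{2(k-1)}=\delta^2$. It follows that $\tau(G)\ge\tau$ and that (23) is an equality.

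For $\kappa=0$, we have $w=1$ and $d=(\tau-1)/(a(k-1))$. All off-diagonal entries of $S$ equal $d$, its largest eigenvalue is $(\tau-1)/a$, and the same conclusions hold.

So $\mathcal E_k(\tau)$ is the least value of $\|G\|_F^2$ for which $\tau(G)\ge\tau$. In particular, it is nondecreasing. It is real analytic, tends to $0$ as $\tau\to1$, and tends to $\infty$ as $\tau\to1+a^2$. Hence it is strictly increasing, and the maximum in Step 1 is $\tau_k$.

For $y\ne0$, the quantity $n(e^{y/n}-1)$ is strictly decreasing in $n$. Taking $y=-\log\delta^2$, and using the explicit formula when $\kappa=0$, gives $\mathcal E_{k+1}<\mathcal E_k$. Thus $\tau_{k+1}>\tau_k$.

*4) Subdiagonal precoders:* Let $k\ge3$, and suppose that a subdiagonal $G$ with $\|G\|_F^2\le b^2c_2$ attains $\tau_k$. Then (23) is an equality, so $S$ has a repeated eigenvalue.

The matrix $S$ is symmetric tridiagonal and has the same subdiagonal as $G$. If all these subdiagonal entries were nonzero, each eigenvector would be determined by its eigenvalue and its first coordinate, so all eigenvalues would be simple. One entry must therefore vanish. Then $G$ is a direct sum of two shorter precoders, and $\tau(G)\le\tau_{k-1}<\tau_k$, a contradiction. ■
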